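# EXCEPTIONAL RIGHT-HAND SIDES FOR OPTIMALITY CONDITIONS IN DC SEMI-INFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a semi-infinite program on $\mathbb R^n$ whose finite-valued data become convex after adding one convex function $h$. Under compactness and upper semicontinuity assumptions on the indices, Correa, López, and Pérez-Aros obtained a multiplier rule which is necessary for global optimality, and sufficient if the multiplier of the objective can always be taken positive. Under the same assumptions, we show that this gap closes when the common right-hand side of the constraints avoids a small exceptional set. The rule is then necessary and sufficient, and the multiplier can be taken positive for every approximate subgradient of $h$ in the relative interior of $\operatorname{dom}h^*$. The exceptional set has zero Hausdorff measure in dimension $\min\{1,(n+1)/4\}$, and this exponent is optimal for every $n$. For $n\ge4$ the set can contain any prescribed bounded Lebesgue null set, even with quadratic data. The same sharp bound holds for the existence of KKT multipliers at local minima.

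**Key words.** DC functions, semi-infinite programming, global optimality, Lagrange multipliers, Hausdorff dimension

**AMS subject classifications.** 90C26, 90C34, 90C46, 28A78

## 1. Introduction

Global minimizers of a difference of convex functions are characterized by inclusions between $\varepsilon$-subdifferentials [12]. Correa, López, and Pérez-Aros [6] carried this approach over to the problem

$$
\min\ \psi(x)\quad\text{s.t.}\quad \varphi_t(x)\le r\quad\forall t\in T, \tag{$P_r$}
$$

where $\psi+h$ and all $\varphi_t+h$ are convex for one convex *control function* $h$. They take the *level* $r$ to be $0$, which is a normalization. Their main theorem [6, Theorem 5.2], whose hypotheses are recalled in Assumption 3.1, reads as follows. If $\bar x$ solves $(P_r)$, then for every $\varepsilon\ge0$ and $u\in\partial_\varepsilon h(\bar x)$ there are nonnegative numbers $\hat\lambda,\hat\eta,\lambda_t,\eta_t$, only finitely many of them nonzero, with

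$$
\begin{gathered}
u\in\hat\lambda\,\partial_{\hat\eta}(\psi+h)(\bar x)+\sum_{t\in T}\lambda_t\,\partial_{\eta_t}(\varphi_t+h)(\bar x),\\
\hat\lambda+\sum_{t\in T}\lambda_t=1,\qquad \hat\lambda\hat\eta+\sum_{t\in T}\lambda_t\big(\eta_t+r-\varphi_t(\bar x)\big)\le\varepsilon .
\end{gathered}\tag{1.1}
$$

Conversely, a feasible point is a solution if (1.1) can always be satisfied with $\hat\lambda>0$.

Neither condition characterizes optimality. Positivity fails for $\min\{s: s^2\le0\}$, and appending the constraint $r\le r$ to any problem makes the necessary condition true at all feasible points. In these examples only one level is affected. We determine how large the set of affected levels can be.

Our main result, Theorem 5.1, adds no hypothesis on the data. For $r$ outside an exceptional set $E$, optimality is equivalent to (1.1), and also to (1.1) with $\hat\lambda>0$ for all $u\in\operatorname{ri}(\operatorname{dom}h^*)$. The restriction on $u$ is void if $h$ is quadratic or supercoercive, and it cannot be removed in general. With $d:=\dim(\operatorname{dom}h^*)$, the size of $E$ is as follows.

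| Case | Upper bound | Dimension attained by an example |
|---|---|---|
| $d=1$ | $\mathcal H^{1/2}(E)=0$ | $1/2$ |
| $n=d=2$, $\nabla h$ locally Lipschitz | $\dim_H E\le 1/2$ | $1/2$ |
| $n=d=2$ | $\mathcal H^{3/4}(E)=0$ | $3/4$ |
| $n\ge3$, $d\ge2$ | $\mathcal H^{1}(E)=0$ | $1$ |

When $n\ge4$ and $d\ge3$, every bounded Lebesgue null set is contained in some $E$. A prescribed level may of course be exceptional. For $d=n$ and an arbitrary level, Theorem 5.2 identifies the pairs $(\varepsilon,u)$ with $u\in\operatorname{int}(\operatorname{dom}h^*)$ that force $\hat\lambda=0$ at a solution.

The rule of [6] was extended to locally convex spaces in [7, Theorem 3.1], with the same gap between its two implications. Global conditions of a different form appear in [8], and recent multiplier rules for convex infinite programs in [4].

There are two established ways of obtaining multipliers for most right-hand sides. The first uses Sard-type theorems to obtain a constraint qualification. It goes back to Spingarn and Rockafellar [18], and has been developed for semi-infinite programs with sufficiently smooth data [1], for definable data [3], and for certain Lipschitz data [11]. For DC functions, the critical values are $\mathcal H^{1/2}$-null in one variable and Lebesgue null in two [15, 16]; our estimate for $d=1$ is a variant of the first fact. This route cannot give our other bounds. In the plane the critical values may have dimension one, and in $\mathbb R^4$ the qualification may fail at global solutions for a whole interval of levels (Remark 6.7).

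The second way, due to Clarke [5], deduces calmness at almost every level from the monotonicity of the value function. Our Lebesgue null estimate adapts this argument to (1.1). The main new contributions are the planar estimates, in particular the exponent $3/4$, and the constructions which show that the table is sharp.

Section 2 fixes the notation. In section 3 we rewrite (1.1) as a single convex inequality, and section 4 contains the estimates of Hausdorff measure. The optimality conditions for global and local minima are proved in section 5, and their sharpness in section 6.

## 2. Notation

The space $\mathbb R^n$ carries the Euclidean norm. We write $\operatorname{ri}A$ for the relative interior of $A$, $\operatorname{cone}A$ for the convex cone generated by $A\cup\{0\}$, and $|A|$ for Lebesgue measure. Hausdorff outer measure and Hausdorff dimension are denoted by $\mathcal H^\alpha$ and $\dim_H$. A function is $\mathcal C^{1+}$ if it has a locally Lipschitz gradient.

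For a convex function $f:\mathbb R^n\to\mathbb R$, its Fenchel conjugate is $f^*$, and

$$
\partial_\varepsilon f(x):=\{u:\ \langle u,y-x\rangle\le f(y)-f(x)+\varepsilon\ \ \forall y\},\qquad \partial f:=\partial_0f .
$$

For two such functions and $\theta\in[0,1]$, the sum rule [21, Theorem 2.8.3] gives

$$
\partial_\varepsilon\big(\theta f_1+(1-\theta)f_2\big)(x)=\bigcup_{\substack{\varepsilon_1,\varepsilon_2\ge0\\ \theta\varepsilon_1+(1-\theta)\varepsilon_2\le\varepsilon}}\big(\theta\,\partial_{\varepsilon_1}f_1(x)+(1-\theta)\,\partial_{\varepsilon_2}f_2(x)\big).\tag{2.1}
$$

We also need the convex theorem of the alternative.

**Proposition 2.1** ([10]). *Let $f_1,\dots,f_m$ be finite convex functions on a nonempty convex set $O$. If $\max_if_i\ge0$ on $O$, then some convex combination of the $f_i$ is nonnegative on $O$.*

Given a convex function $h:\mathbb R^n\to\mathbb R$, put $U:=\operatorname{ri}(\operatorname{dom}h^*)$. Let $V$ be the linear subspace parallel to the affine hull of $U$, let $d:=\dim V$, and let $P$ be the orthogonal projection onto $V$. For $u\in\operatorname{dom}h^*$ define

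$$
D_u(x):=h(x)+h^*(u)-\langle u,x\rangle\ge0 .
$$

Then $u\in\partial_\varepsilon h(x)$ if and only if $D_u(x)\le\varepsilon$. By [17, Corollary 12.2.2],

$$
\inf_{u\in U}D_u(x)=0\quad\forall x\in\mathbb R^n.\tag{2.2}
$$

We have $D_u(x)=h^*(u)+\sup_{e\in V}\{\langle e,x\rangle-h^*(u+e)\}$, and $h^*$ is continuous relative to $U$. Hence

$$
D_u=D_u\circ P,\qquad\text{and } D_u \text{ is coercive on } V \text{ if } u\in U.\tag{2.3}
$$

Finally, if $u\in\partial h(y)$ and $u'\in\partial h(y')$, then

$$
D_u(y')+D_{u'}(y)=\langle u'-u,y'-y\rangle.\tag{2.4}
$$

## 3. Multipliers and convex majorants

The following hypotheses are those of [6, Theorem 5.2]. They are in force throughout sections 3–5.

*Assumption* 3.1. The function $h:\mathbb R^n\to\mathbb R$ is convex, $T$ is a nonempty Hausdorff space, and the following hold:

- The functions $\hat g:=\psi+h$ and $g_t:=\varphi_t+h$, $t\in T$, are finite and convex on $\mathbb R^n$.
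- The function $\varphi:=\sup_{t\in T}\varphi_t$ is finite, and $t\mapsto\varphi_t(x)$ is upper semicontinuous for each $x$.
- For some $x_0$, all the sets $T_\varepsilon(x_0):=\{t:\varphi_t(x_0)\ge\varphi(x_0)-\varepsilon\}$, $\varepsilon\ge0$, are compact.

Put $g:=\varphi+h$. The last property then holds at every point $x$. Indeed, $T_\varepsilon(x)$ is closed, and for $t\in T_\varepsilon(x)$ convexity gives $g_t(x_0)\ge2g(x)-2\varepsilon-g(2x-x_0)$. Thus $T_\varepsilon(x)$ lies in some $T_{\varepsilon'}(x_0)$, and the following formula is available everywhere.

**Proposition 3.2** ([6, Proposition 4.2 and Theorem 4.4]). *For $x\in\mathbb R^n$ and $\varepsilon\ge0$, the set $\partial_\varepsilon g(x)$ is the union of the sets $\sum_t\mu_t\partial_{\eta_t}g_t(x)$ over all finitely supported $\mu,\eta\ge0$ such that*

$$
\sum_t\mu_t=1,\qquad \sum_t\mu_t\big(\eta_t+\varphi(x)-\varphi_t(x)\big)\le\varepsilon .
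$$

**Definition 3.3.** Let $\bar x$ be feasible for $(P_r)$. A *test* at $\bar x$ is a pair $(\varepsilon,u)$ with $\varepsilon\ge0$ and $u\in\partial_\varepsilon h(\bar x)$. A number $\theta\in[0,1]$ is a *weight* of the test if (1.1) can be satisfied with $\hat\lambda=\theta$. The test is *normal* if it has a positive weight.

When $r$ and $\bar x$ are understood, we write

$$
L_\theta:=\theta\big(\psi-\psi(\bar x)\big)+(1-\theta)(\varphi-r),\qquad F:=\max\{\psi-\psi(\bar x),\ \varphi-r\}.
$$

The functions $\psi+D_u$ and $\varphi+D_u$ are convex majorants of $\psi$ and $\varphi$. Proposition 2.1 therefore shows that, for $\kappa\in\mathbb R$,

$$
F+D_u\ge\kappa\quad\Longrightarrow\quad L_\theta+D_u\ge\kappa\ \text{ for some }\theta\in[0,1].\tag{3.1}
$$

Inequalities between functions are meant on all of $\mathbb R^n$ unless a set is specified.

**Lemma 3.4.** *A number $\theta\in[0,1]$ is a weight of the test $(\varepsilon,u)$ at $\bar x$ if and only if*

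$$
L_\theta+D_u+\varepsilon-D_u(\bar x)\ge0.\tag{3.2}
$$

*Proof.* Suppose that (1.1) holds with $\hat\lambda=\theta$. Adding the subgradient inequalities and using $\varphi_t\le\varphi$, we get

$$
\langle u,x-\bar x\rangle\le L_\theta(x)+h(x)-h(\bar x)+\varepsilon\quad\forall x,
$$

which is (3.2).

Conversely, (3.2) evaluated at $\bar x$ gives $\varepsilon':=\varepsilon-(1-\theta)(r-\varphi(\bar x))\ge0$, and (3.2) says that $u\in\partial_{\varepsilon'}(\theta\hat g+(1-\theta)g)(\bar x)$. Now (2.1) and Proposition 3.2 yield (1.1) with $\hat\lambda=\theta$ and $\lambda_t=(1-\theta)\mu_t$. ∎

The next lemma is implicit in the proof of [6, Theorem 5.2].

**Lemma 3.5.** *For a feasible point $\bar x$, the following are equivalent:* (i) *every test has a weight;* (ii) *every test with $u\in U$ has a weight;* (iii) $F\ge0$. *They hold if $\bar x$ solves $(P_r)$.*

*Proof.* Clearly (i) implies (ii). Under (ii), Lemma 3.4 applied to the tests $(D_u(\bar x),u)$ gives $F+D_u\ge0$ for all $u\in U$, so (iii) follows from (2.2). By (3.1) and Lemma 3.4, (iii) implies (i). Finally, a point with $F(x)<0$ is feasible and better than $\bar x$. ∎

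We call a triple $(r,y,u)$ *critical* if $u\in\partial h(y)$, $\varphi+D_u\ge r$, and there is a sequence $(x_k)$ with $Px_k\to Py$ and $\limsup_k\varphi(x_k)\le r$. Any two critical triples satisfy

$$
|r'-r|\le\langle u'-u,y'-y\rangle.\tag{3.3}
$$

Indeed, $r'\le\varphi(x_k)+D_{u'}(x_k)$ and (2.3) give $r'-r\le D_{u'}(y)$, and (3.3) follows from (2.4) and symmetry.

**Lemma 3.6.** *Let $y$ be a local solution of $(P_r)$, and let $(0,u)$ be a test at $y$ which is not normal. Then $(r,y,u)$ is critical and $u\notin\partial\hat g(y)$.*

*Proof.* Take $\bar x=y$. The convex function $F+D_u$ vanishes at $y$ and is nonnegative near $y$, hence everywhere. By (3.1) and Lemma 3.4 the test has a weight, which must be $0$. Thus $\varphi+D_u\ge r$, and we may take $x_k=y$. Since $1$ is not a weight, $u\notin\partial\hat g(y)$. ∎

For a convex open set $O$, consider the nonincreasing value function

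$$
v_O(r):=\inf\{\psi(x):\ x\in O,\ \varphi(x)\le r\}\in[-\infty,+\infty].
$$

The following is the form of Clarke's calmness argument [5] that we need.

**Lemma 3.7.** *Let $\bar x\in O$ be feasible for $(P_r)$ with $\psi(\bar x)=v_O(r)$. Suppose that, for some $M>0$,*

$$
v_O(r')\ge v_O(r)-M(r'-r)\quad\forall r'\in[r,r+1/M].
$$

*If $u\in\operatorname{dom}h^*$ and $\inf_O(\varphi+D_u)\le r$, then $L_\theta+D_u\ge0$ on $O$ for some $\theta\in(0,1]$.*

*Proof.* Put $A:=\psi-\psi(\bar x)+D_u$ and $B:=\varphi-r+D_u$. Suppose that $x\in O$ satisfies $A(x)<0$ and $B(x)<1/M$. Then $r<\varphi(x)<r+1/M$, so

$$
\psi(x)\ge v_O(\varphi(x))\ge\psi(\bar x)-M(\varphi(x)-r),
$$

and hence $A(x)+MB(x)\ge0$. Thus $\max\{A,\,A+MB,\,B-1/M\}\ge0$ on $O$. By Proposition 2.1 there are $\mu_1,\mu_2,\mu_3\ge0$ with sum $1$ and

$$
(\mu_1+\mu_2)A+(M\mu_2+\mu_3)B\ge\mu_3/M\quad\text{on }O.
$$

Since $\inf_OB\le0$, we have $\mu_1+\mu_2>0$. It remains to divide by the sum of the coefficients of $A$ and $B$. ∎

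## 4. Measuring sets of levels

We begin with two facts from real analysis. The first is an anisotropic version of the density argument used by Bates [2] and Moreira [14] at the critical exponent of the Morse–Sard theorem.

**Lemma 4.1.** *Let $S\subset\mathbb R$, $z:S\to\mathbb R^m$, $C>0$, and $\nu_1,\dots,\nu_m>1$ satisfy*

$$
|r-r'|\le C\sum_{i=1}^m|z_i(r)-z_i(r')|^{\nu_i}\quad\forall r,r'\in S.
$$

*Then $\mathcal H^\alpha(S)=0$ for $\alpha:=\sum_i1/\nu_i$.*

*Proof.* By countable subadditivity we may assume that $z(S)$ is bounded. The map $z$ is injective, and its inverse extends to a function $f$ on the compact set $Z:=\operatorname{cl}z(S)$ satisfying the same inequality.

For $\tau>0$, tile $\mathbb R^m$ by closed boxes with sides $\tau^{1/\nu_i}$, hence with volume $\tau^\alpha$. Keep the boxes that meet $Z$, and let $Z_\tau$ be their union. By compactness, $|Z_\tau\setminus Z|\to0$ as $\tau\to0$. Fix an integer $k\ge2$ and divide each box into $k^m$ congruent subboxes. Call a box *full* if all its subboxes meet $Z$.

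At most $k^m|Z_\tau\setminus Z|\tau^{-\alpha}$ boxes are not full, and the oscillation of $f$ in each is at most $Cm\tau$. At most $|Z_\tau|\tau^{-\alpha}$ boxes are full. In a full box, any two points of $Z$ are joined by a chain in $Z$ with at most $k$ steps, whose consecutive points lie in equal or touching subboxes. The oscillation there is thus at most $Cmk(2/k)^\nu\tau$, where $\nu:=\min_i\nu_i$.

Summing the $\alpha$th powers of the oscillations and letting $\tau\to0$, we obtain

$$
\mathcal H^\alpha(f(Z))\le\big(Cm2^\nu k^{1-\nu}\big)^\alpha|Z|.
$$

Now let $k\to\infty$. ∎

The second fact is a standard consequence of the $5r$-covering theorem [13, Theorem 2.1].

**Lemma 4.2.** *Let $v:\mathbb R\to[-\infty,+\infty]$ be nonincreasing and $0<\alpha\le1$. For $\mathcal H^\alpha$-almost every $r$ at which $v$ is finite, there is $M\in\mathbb N$ such that*

$$
|v(r')-v(r)|\le M|r'-r|^\alpha\quad\text{whenever } |r'-r|\le1/M.
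$$

*Proof.* It suffices to consider the set $S$ of points of $[a,b]$ where the conclusion fails, assuming that $v$ is finite on $[a-c,b+c]$ for some $c>0$. Let $M\ge1/c$. Each $r\in S$ is the center of a closed interval of radius $\delta\in(0,1/M]$ with $v(r-\delta)-v(r+\delta)>M\delta^\alpha$. Choose disjoint intervals of this kind, with radii $\delta_j$, whose fivefold enlargements cover $S$. Then

$$
\sum_j(10\delta_j)^\alpha\le10^\alpha\big(v(a-c)-v(b+c)\big)/M,
$$

and we let $M\to\infty$. ∎

**Proposition 4.3.** *If $d\le1$, the levels occurring in critical triples form an $\mathcal H^{1/2}$-null set.*

*Proof.* Choose one critical triple for each such level, and put $z(r):=P(u+y)$. Since $u'-u\in V$, inequality (3.3) gives $|r'-r|\le\frac14\|z(r')-z(r)\|^2$. If $d=0$ there is at most one level, and if $d=1$ we apply Lemma 4.1. ∎

In the plane this argument only yields a Lebesgue null set. To do better we must use optimality. Define

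$$
R:=\{r\in\mathbb R:\ \text{some local solution of }(P_r)\text{ has a test }(0,u)\text{ which is not normal}\}.\tag{4.1}
$$

**Theorem 4.4.** *If $n=2$, then $\mathcal H^{3/4}(R)=0$. If, in addition, $h$ is $\mathcal C^{1+}$, then $\dim_HR\le1/2$.*

*Proof.* The idea is to use $\psi$ as one of the two coordinates, because its increments along solutions are controlled by Lemma 4.2.

For each $r\in R$ choose a local solution $y$ and a test $(0,u)$ as in (4.1). Choose also $p\in\partial\hat g(y)$, and an open ball $O\ni y$ with rational center and radius such that $\psi(y)=v_O(r)$. Put

$$
q:=p-u,\qquad \xi:=p+u .
$$

By Lemma 3.6, $q\neq0$ and $(r,y,u)$ is critical. Objects attached to a second level $r'$ carry a prime, and $\Delta$ denotes increments; for example, $\Delta y=y'-y$ and $\Delta\psi=\psi(y')-\psi(y)$.

Fix $\alpha\in(1/2,1)$ and apply Lemma 4.2 to the countably many functions $v_O$. Up to an $\mathcal H^\alpha$-null set, $R$ is a countable union of sets $S$ with the following property. The ball $O$ is the same for all $r\in S$, and there are $M,\beta>0$, $\xi^0\in\mathbb Q^2$, and a coordinate, say the first, such that

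$$
|\Delta\psi|\le M|\Delta r|^\alpha,\qquad |q_1|\ge6\beta,\qquad\|\xi-\xi^0\|\le\beta\qquad\forall r,r'\in S.\tag{4.2}
$$

Fix such a set $S$. For $r,r'\in S$ let

$$
Q:=\langle\Delta\xi,\Delta y\rangle=\langle\Delta p,\Delta y\rangle+\langle\Delta u,\Delta y\rangle .
$$

By convexity,

$$
0\le\Delta\hat g-\langle p,\Delta y\rangle\le\langle\Delta p,\Delta y\rangle,\qquad 0\le\Delta h-\langle u,\Delta y\rangle\le\langle\Delta u,\Delta y\rangle .
$$

Together with (3.3), this gives

$$
|\Delta r|\le Q,\qquad|\Delta\psi-\langle q,\Delta y\rangle|\le Q,\qquad|\langle\Delta q,\Delta y\rangle|\le Q.\tag{4.3}
$$

*Claim 1. There are functions $a,c:S\to\mathbb R$ such that*

$$
|\Delta r|\le2|\Delta a|\,|\Delta\psi|+\tfrac12|\Delta c|^2 .
$$

Since $q_1\ne0$, we can write $\xi-\xi^0=aq+be_2$, where $e_2=(0,1)$. By (4.2), $|a|\le1/6$. Put $c:=b+y_2$. From $\Delta\xi=(\Delta a)q+a'\Delta q+(\Delta b)e_2$ and (4.3) we obtain

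$$
Q\le|\Delta a|\big(|\Delta\psi|+Q\big)+\tfrac16Q+\Delta b\,\Delta y_2\le|\Delta a|\,|\Delta\psi|+\tfrac12Q+\tfrac14|\Delta c|^2 .
$$

The claim follows because $|\Delta r|\le Q$.

*Claim 2. If $\alpha=3/4$, then $\mathcal H^{3/4}(S)=0$.*

By Claim 1 and (4.2), each pair of levels satisfies $|\Delta r|\le4M|\Delta a|\,|\Delta r|^{3/4}$ or $|\Delta r|\le|\Delta c|^2$. Hence

$$
|\Delta r|\le(4M)^4|\Delta a|^4+|\Delta c|^2,
$$

and Lemma 4.1 applies with exponent $\frac14+\frac12$. This proves the first assertion of the theorem.

*Claim 3. If $h$ is $\mathcal C^{1+}$, then $\mathcal H^{1/2}(S)=0$ for every choice of $\alpha\in(1/2,1)$.*

We have $Q\le2\beta(|\Delta y_1|+|\Delta y_2|)$. Thus (4.2) and (4.3) give

$$
4\beta|\Delta y_1|\le|\Delta\psi|+(2\beta+|q_2|)|\Delta y_2| .
$$

Since $O$ is bounded, $q$ is bounded on $S$ and $\nabla h$ is Lipschitz on $O$. By (3.3) there are constants $C_1,C_2$ with

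$$
|\Delta r|\le C_1\|\Delta y\|^2\le C_2\big(|\Delta r|^{2\alpha}+|\Delta y_2|^2\big).
$$

As $2\alpha>1$, on subsets of $S$ of small diameter we get $|\Delta r|\le2C_2|\Delta y_2|^2$. Lemma 4.1 proves the claim. Consequently $\mathcal H^\alpha(R)=0$ for all $\alpha\in(1/2,1)$. ∎

## 5. Semi-infinite programming

Set

$$
\gamma=\gamma(n,d):=\begin{cases}1/2&\text{if } d\le1,\\ 3/4&\text{if } n=d=2,\\ 1&\text{if } n\ge3\text{ and } d\ge2.\end{cases}
$$

Thus $\gamma\le\min\{1,(n+1)/4\}$, with equality when $d=n$.

### 5.1. Global minima

Here is the main result.

**Theorem 5.1.** *Let Assumption 3.1 hold. There is a set $E\subset\mathbb R$ with $\mathcal H^\gamma(E)=0$ such that, for every $r\notin E$ and every feasible point $\bar x$ of $(P_r)$, the following are equivalent:*

(a) *$\bar x$ is a global solution of $(P_r)$.*

(b) *For all $\varepsilon\ge0$ and $u\in\partial_\varepsilon h(\bar x)$, condition (1.1) can be satisfied.*

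(c) *For all $\varepsilon\ge0$ and $u\in\partial_\varepsilon h(\bar x)\cap\operatorname{ri}(\operatorname{dom}h^*)$, condition (1.1) can be satisfied with $\hat\lambda>0$.*

*If $n=2$ and $h$ is $\mathcal C^{1+}$, one can take $\dim_HE\le1/2$.*

From now on, $E$ denotes the set of all levels at which this equivalence fails for some feasible point. If $\operatorname{dom}h^*$ is relatively open, as it is for quadratic or supercoercive $h$, then (b) and (c) are exactly the necessary and the sufficient condition of [6, Theorem 5.2].

The link with section 4 is the following result, which holds at every level.

**Theorem 5.2.** *Let Assumption 3.1 hold with $d=n$, and let $\bar x$ solve $(P_r)$. A test $(\varepsilon,u)$ at $\bar x$ with $u\in U$ fails to be normal if and only if $\varepsilon=D_u(\bar x)$ and there is a global solution $y$ of $(P_r)$ such that $u\in\partial h(y)$ and the test $(0,u)$ at $y$ is not normal.*

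Both proofs rest on the next lemma.

**Lemma 5.3.** *Let $\bar x$ solve $(P_r)$, and suppose that $d=n$ or $r>\inf\varphi$. Let $(\varepsilon,u)$, with $u\in U$, be a test at $\bar x$ which is not normal. Then*

$$
\varepsilon=D_u(\bar x),\qquad\inf(F+D_u)=0,
$$

*and $(r,y,u)$ is critical for some $y$. If $d=n$, this $y$ can be taken to be a global solution of $(P_r)$.*

*Proof.* Recall that $F\ge0$.

*Claim 1. The function $L_\theta+D_u$ is bounded below for some $\theta\in(0,1]$.*

First we find $\theta_0\in(0,1]$ and $u_0$ in the affine hull of $U$ such that $L_{\theta_0}+h-\langle u_0,\cdot\rangle$ is bounded below. If $d=n$, take $\theta_0=1$ and $u_0\in\partial\hat g(\bar x)$. Otherwise choose $\tilde x$ with $\varphi(\tilde x)<r$ and $u_0\in\partial h(\tilde x)$. By (3.1), $L_{\theta_0}+D_{u_0}\ge0$ for some $\theta_0$, and evaluation at $\tilde x$ shows that $\theta_0>0$.

Since $u\in U$, we can write $u=\tau u_0+(1-\tau)u_1$ with $\tau\in(0,1)$ and $u_1\in\operatorname{dom}h^*$. By (3.1), $L_{\theta_1}+D_{u_1}\ge0$ for some $\theta_1\in[0,1]$. The claim holds with $\theta:=\tau\theta_0+(1-\tau)\theta_1$.

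*Claim 2. The nonnegative numbers $\kappa:=\inf(F+D_u)$ and $\varepsilon-D_u(\bar x)$ both vanish.*

By (3.1), $L_{\theta'}+D_u\ge\kappa$ for some $\theta'\in[0,1]$. Suppose that $\kappa+\varepsilon-D_u(\bar x)>0$. By Claim 1, the positive number $(1-\delta)\theta'+\delta\theta$ then satisfies (3.2) for small $\delta>0$. The test would be normal, a contradiction.

To finish, note that the test has a weight by Lemma 3.5, and this weight is $0$. Thus (3.2) gives $\varphi+D_u\ge r$. Since $\kappa=0$, there are points $x_k$ with $F(x_k)\to0$ and $D_u(x_k)\to0$. By (2.3) we may assume that $Px_k\to y\in V$, and then $D_u(y)=0$. Also $\limsup_k\varphi(x_k)\le r$, so $(r,y,u)$ is critical. If $d=n$, then $x_k\to y$ and $F(y)=0$, so $y$ solves $(P_r)$. ∎

*Proof of Theorem 5.2.* Suppose that $\varepsilon=D_u(\bar x)$ and that $y$ is a global solution with $u\in\partial h(y)$. Since $\psi(y)=\psi(\bar x)$, condition (3.2) is the same inequality for the test $(\varepsilon,u)$ at $\bar x$ and for the test $(0,u)$ at $y$. The two tests therefore have the same weights. Together with Lemma 5.3, this gives both implications. ∎

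*Proof of Theorem 5.1.* By Lemma 3.5, each of (a) and (c) implies (b) at every level. Put $v:=v_{\mathbb R^n}$.

Suppose that (b) holds and (a) fails at some feasible point $\bar x$ of $(P_r)$. Then $F\ge0$, and so

$$
v(r)<\psi(\bar x)\le v(r')\quad\forall r'<r .
$$

The nonempty intervals $(v(r),\psi(\bar x))$ attached to different levels of this kind are disjoint. Hence there are at most countably many such levels. This step is the stability argument familiar from reverse convex programming; see [19].

It remains to estimate the set $E_1$ of levels $r>\inf\varphi$ at which some point satisfies (a) but not (c). The single level $\inf\varphi$ does not affect the bounds.

If $d\le1$, then $\mathcal H^{1/2}(E_1)=0$ by Lemma 5.3 and Proposition 4.3.

If $n=d=2$, then $E_1\subset R$ by Theorem 5.2, and Theorem 4.4 gives both planar estimates.

In the remaining case, let $r\in E_1$, and take a solution $\bar x$ and a test $(\varepsilon,u)$, $u\in U$, which is not normal. Lemma 5.3 gives $\inf(\varphi+D_u)\le r$. If the conclusion of Lemma 4.2, with $\alpha=1$, held for $v$ at $r$, then Lemmas 3.7 and 3.4 would make the test normal. Hence $\mathcal H^1(E_1)=0$. ∎

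The relative interior cannot be omitted from (c).

*Example* 5.4. On $\mathbb R$, let $h(s)=\max\{|s|,1\}$ and $\psi=-h$, with the single constraint function $\varphi(s)=|s|-h(s)$. For each $r\in(-1,0)$ the feasible set is $[-1-r,1+r]$, and $\bar x=0$ is a solution. Here $\hat g=0$ and $g=|\cdot|$. For the test $(\varepsilon,u)=(1,1)$, condition (1.1) requires $1\in(1-\hat\lambda)[-1,1]$, so $\hat\lambda=0$. This happens on a whole interval of levels.

### 5.2. Local minima

The same exponent governs KKT multipliers at all local solutions simultaneously.

**Theorem 5.5.** *Under Assumption 3.1, the set $R$ in (4.1) satisfies $\mathcal H^\gamma(R)=0$. For $r\notin R$, every local solution $y$ of $(P_r)$ satisfies*

$$
0\in\partial\hat g(y)-u+\operatorname{cone}\bigcup_{t:\ \varphi_t(y)=r}\big(\partial g_t(y)-u\big)\qquad\forall u\in\partial h(y).\tag{5.1}
$$

*Proof.* For $\varepsilon=0$, the terms of (1.1) with positive multipliers involve only active constraints and exact subdifferentials. Rescaling the multipliers shows that the test $(0,u)$ at $y$ is normal if and only if the inclusion in (5.1) holds for this $u$.

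The estimate follows from Lemma 3.6 and Proposition 4.3 if $d\le1$, and from Theorem 4.4 if $n=d=2$. In the remaining case, let $r$ lie outside the null sets given by Lemma 4.2, with $\alpha=1$, for all $v_O$ with $O$ a rational ball. Given a local solution $y$ and $u\in\partial h(y)$, choose such a ball $O\ni y$ with $\psi(y)=v_O(r)$. Lemma 3.7, with $\bar x=y$, gives $\theta>0$ such that $L_\theta+D_u\ge0$ on $O$. This convex function is nonpositive at $y$, so $y$ is a global minimizer of it with value $0$. By Lemma 3.4 the test is normal. Thus $r\notin R$. ∎

If $h$ is differentiable at $y$, then $\partial\hat g(y)-\nabla h(y)$ and $\partial g_t(y)-\nabla h(y)$ are the Fréchet subdifferentials of $\psi$ and $\varphi_t$. In that case (5.1) is the KKT condition obtained in [6, Theorem 5.10] under a constraint qualification. For the weakly convex data of [6, Corollary 5.5] we get the following statement.

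**Corollary 5.6.** *Let Assumption 3.1 hold with $h=\frac\rho2\|\cdot\|^2$, $\rho>0$. For every $r$ and every solution $\bar x$ of $(P_r)$, all tests at $\bar x$ are normal if and only if every global solution satisfies (5.1). The set $E\cup R$ is Lebesgue null, and it has Hausdorff dimension at most $1/2$ if $n\le2$.*

*Proof.* Here $U=\mathbb R^n$. Apply Theorems 5.2, 5.1, 5.5, and 4.4. ∎

## 6. Sharpness of the exponents

**Theorem 6.1.** *Let $1\le d\le n$. There are data satisfying Assumption 3.1, with $T$ compact, $\psi$ linear, and $\operatorname{dom}h^*$ a subspace of dimension $d$, such that*

$$
\dim_H(E\cap R)=\gamma(n,d).
$$

*Moreover, the following hold:*

(i) *If $n\ge3$ and $d\ge2$, then $h$ and all $\varphi_t$ can be taken to be quadratic polynomials.*

(ii) *If $n\ge4$ and $d\ge3$, every bounded Lebesgue null set is contained in $E\cap R$ for suitable data as in* (i).

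(iii) *If $n=d=2$, there are also data with quadratic $h$ for which $\dim_H(E\cap R)=1/2$.*

In all the constructions, the first coordinate of $x$ is called $s$, and $\psi(x)=-s$. We use two elementary lemmas.

**Lemma 6.2.** *Let Assumption 3.1 hold with $\psi(x)=-s$ and $\operatorname{dom}h^*$ relatively open. Suppose that $y$ solves $(P_r)$, that exactly one constraint $\varphi_t$ is active at $y$, and that $\varphi_t$ is differentiable at $y$ with zero gradient. Then $r\in E\cap R$.*

*Proof.* We have $\partial g_t(y)=\partial h(y)$ and $\partial\hat g(y)=\partial h(y)-e_1$, where $e_1$ is the first basis vector. Choose $u\in\partial h(y)$ with the largest first coordinate. A positive weight $\theta$ of the test $(0,u)$ would give $u+\theta e_1\in\partial h(y)$, which is impossible. ∎

In particular, the exceptional levels constructed below cannot be removed by passing to another control function with relatively open $\operatorname{dom}h^*$.

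**Lemma 6.3.** *Let $\Omega$ be the product of a sequence of finite sets with $m_1,m_2,\dots$ elements. Let $f:\Omega\to\mathbb R$ be continuous, and let $\kappa_k>0$ decrease to $0$. Suppose that $|f(\omega)-f(\omega')|\ge\kappa_k$ whenever $\omega$ and $\omega'$ first differ at place $k$. Then*

$$
\dim_Hf(\Omega)\ge\liminf_{k\to\infty}\frac{\log(m_1\cdots m_{k-1})}{\log(1/\kappa_k)} .
$$

*Proof.* Push the uniform product measure forward by $f$, and let $\alpha>0$ be smaller than the right-hand side. A set with diameter in $[\kappa_k,\kappa_{k-1})$ has mass at most $(m_1\cdots m_{k-1})^{-1}$, which is at most $\kappa_k^\alpha$ for large $k$. The mass distribution principle [9, section 4.1] gives $\dim_Hf(\Omega)\ge\alpha$. ∎

Two of the examples use the Cantor set

$$
K:=\Big\{\sum_{i\ge1}\epsilon_i\frac{2^{-i}}{i}:\ \epsilon_i\in\{0,1\}\Big\}\subset[0,1].
$$

Put $\delta_i:=2^{-i}/(i(i+1))$. Since $2^{-i}/i-\sum_{j>i}2^{-j}/j\ge\delta_i$, the coding is strictly increasing for the lexicographic order. Two points whose codes first differ at place $i$ are separated by a gap of $K$ of length at least $\delta_i$.

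*Example* 6.4 (dimension $1/2$ on the line). Take $h(s)=s^2$ and the single constraint function

$$
\varphi(s):=\int_0^s\operatorname{dist}(\tau,K)\,d\tau .
$$

Its derivative is $1$-Lipschitz, so $\varphi+h$ is convex. Since $K$ has empty interior, $\varphi$ is strictly increasing. Hence each $s\in K$ solves $(P_{\varphi(s)})$, and $\varphi'(s)=0$. By Lemma 6.2, $\varphi(K)\subset E\cap R$. Lemma 6.3, with $m_k=2$ and $\kappa_k=\delta_k^2/4$, gives $\dim_H\varphi(K)\ge1/2$.

The next example follows the scaling in the proof of Theorem 4.4. At scale $\tau$, the increments of the first component of $u$, of the second coordinate, of the objective, and of the level are roughly $\tau,\tau^2,\tau^3,\tau^4$.

*Example* 6.5 (dimension $3/4$ in the plane). Write $x=(s,w)$, and let $\tau_k:=100^{-k}/k!$ for $k\ge0$. Since $j\tau_j=\tau_{j-1}/100$,

$$
\sum_{j>k}(j\tau_j)^p\le2\cdot100^{-p}\,\tau_k^p\qquad(k\ge0,\ p\ge1).\tag{6.1}
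$$

In particular,

$$
\sum_{j>k}5j^3\tau_j^3\le\frac{\tau_k^3}{10},\qquad\sum_{j>k}j^2\tau_j^2\le\frac{\tau_k^2}{10},\qquad\sum_{j>k}5j^3\tau_{j+2}^4\le\frac{\tau_{k+2}^4}{10}.\tag{6.2}
$$

Let $T$ be the compact product space of sequences $\omega=((a_k,b_k))_{k\ge1}$ with $a_k\in\{0,\dots,k\}$ and $b_k\in\{0,\dots,k^2-1\}$. The integer $c_k:=4k^2a_k+b_k<5k^3$ determines $(a_k,b_k)$. Define

$$
s_\omega:=\sum_kc_k\tau_k^3,\qquad w_\omega:=\sum_kb_k\tau_k^2,\qquad r_\omega:=\sum_kc_k\tau_{k+2}^4,\qquad x_\omega:=(s_\omega,w_\omega).
$$

By (6.2), both $s_\omega$ and $r_\omega$ are strictly increasing for the lexicographic order of $(c_k)$. Consider the affine functions

$$
\ell_\omega(s,w):=\sum_k\frac{a_k\tau_k}{k^2}\big(s-\zeta_k(\omega)\big)+2w_\omega w-w_\omega^2,\qquad\zeta_k(\omega):=\sum_{j<k}c_j\tau_j^3+2k^2a_k\tau_k^3 .
$$

Their coefficients depend continuously on $\omega$.

*Claim 1. If $\omega,\omega'\in T$ first differ at place $k$, then $\ell_\omega(x_\omega)-\ell_{\omega'}(x_\omega)\ge\tau_k^4/2$.*

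The terms outside the series contribute $(w_\omega-w_{\omega'})^2$, and the terms of index $j<k$ cancel. Put $\mu:=|a_k-a_k'|$ and $s^0:=\sum_{j<k}c_j\tau_j^3$. By (6.2), the numbers $s_\omega$ and $\zeta_j(\omega)$, $j>k$, belong to

$$
s^0+k^2\tau_k^3\big(4a_k+[0,1]\big).
$$

The same holds for $\omega'$, with $a_k'$ in place of $a_k$. Write $s_\omega=s^0+k^2\tau_k^3(4a_k+\vartheta)$ with $\vartheta\in[0,1]$. The terms of index $k$ contribute

$$
\tau_k^4\big(2\mu^2+\vartheta(a_k-a_k')\big)\ge\mu^2\tau_k^4 .
$$

For $j>k$ we have $|s_\omega-\zeta_j(\omega)|\le k^2\tau_k^3$ and $|s_\omega-\zeta_j(\omega')|\le(4\mu+1)k^2\tau_k^3$. By (6.1) with $p=1$, these indices contribute at most $(4\mu+2)\tau_k^4/50$ in absolute value. Therefore

$$
\ell_\omega(x_\omega)-\ell_{\omega'}(x_\omega)\ge\Big(\mu^2-\frac{4\mu+2}{50}\Big)\tau_k^4+(w_\omega-w_{\omega'})^2 .
$$

This suffices if $\mu\ge1$. If $\mu=0$, then $b_k\ne b_k'$, so $|w_\omega-w_{\omega'}|\ge\frac9{10}\tau_k^2$, and the claim follows again.

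We now define the constraints. Let $i(\omega)$ be the first $k$ with $a_k=k$, or $\infty$ if there is none, and put $\Omega:=\{\omega: i(\omega)=\infty\}$. For $\omega\in\Omega$ let $\omega^+:=\omega$. If $2\le i(\omega)<\infty$, obtain $\omega^+\in T$ from $\omega$ by increasing $a_{i(\omega)-1}$ by one. Set

$$
\chi(\omega):=\begin{cases}r_{\omega^+}&\text{if } i(\omega)\ge2,\\ \tau_2^4&\text{if } i(\omega)=1.\end{cases}
$$

By (6.2), $\tau_2^4$ exceeds every $r_\omega$. If $\omega\in\Omega$ and $\omega'\in T$ first differ at place $k$, then

$$
|\chi(\omega')-r_\omega|\le\tau_k^4/10.\tag{6.3}
$$

For $k=1$ the left-hand side is at most $\tau_2^4$. For $k\ge2$ we have $i(\omega')\ge k$, so $(\omega')^+$ and $\omega$ agree in the first $k-2$ places, and (6.2) applies.

By (6.3), $\chi$ is continuous at the points of $\Omega$. It is also continuous at the other points, where $i(\cdot)$ is locally constant. Hence the data

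$$
h_0:=\max_{\omega\in T}\ell_\omega,\qquad\varphi_\omega:=\ell_\omega+\chi(\omega)-h_0,\qquad h:=h_0+\|\cdot\|^2
$$

satisfy Assumption 3.1, with $\operatorname{dom}h^*=\mathbb R^2$.

*Claim 2. For $\omega\in\Omega$, the point $x_\omega$ is feasible at level $r_\omega$. Its only active constraint is $\varphi_\omega$, and $\nabla\varphi_\omega(x_\omega)=0$.*

By Claim 1, the maximum defining $h_0(x_\omega)$ is attained only at $\omega$. Proposition 3.2, applied to the family $(\ell_{\omega'})_{\omega'\in T}$ with $\varepsilon=0$, gives $\partial h_0(x_\omega)=\{\nabla\ell_\omega\}$. Thus $\varphi_\omega(x_\omega)=r_\omega$ and $\nabla\varphi_\omega(x_\omega)=0$. For $\omega'\ne\omega$, Claim 1 and (6.3) give $\varphi_{\omega'}(x_\omega)<r_\omega$.

*Claim 3. For $\omega\in\Omega$, the point $x_\omega$ solves $(P_{r_\omega})$.*

Let $x=(s,w)$ with $s>s_\omega$, and choose $\omega'$ with $\ell_{\omega'}(x)=h_0(x)$. Then $\varphi_{\omega'}(x)=\chi(\omega')$, so it is enough to prove that $\chi(\omega')>r_\omega$. This is clear if $i(\omega')=1$, so assume that $i(\omega')\ge2$.

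Let $\omega''\in T$ arise from $\omega'$ by increasing one digit $a_j'<j$ by one. Then $\ell_{\omega''}-\ell_{\omega'}$ is an increasing affine function of the first coordinate alone. It is nonpositive at $s$, and it is positive at $s_{\omega''}$ by Claim 1. Hence

$$
s<s_{\omega''}=s_{\omega'}+4j^2\tau_j^3 .
$$

If $i(\omega')<\infty$, take $j=i(\omega')-1$. If $\omega'\in\Omega$, let $j\to\infty$. In both cases $s_\omega<s\le s_{(\omega')^+}$, and so $r_\omega<r_{(\omega')^+}=\chi(\omega')$. This proves the claim.

By Lemma 6.2, $\{r_\omega:\omega\in\Omega\}\subset E\cap R$. Lemma 6.3, with $m_k=k^3$ and $\kappa_k=\tau_{k+2}^4/2$, shows that this set has dimension at least

$$
\lim_{k\to\infty}\frac{3\log((k-1)!)}{\log2+4\log\big(100^{k+2}(k+2)!\big)}=\frac34 .
$$

The last example starts from a flat function on a Cantor set, as in Whitney's construction [20].

*Example* 6.6 (dimension $1$, and arbitrary null sets). Let $m\in\{2,3\}$ and $x=(s,y)\in\mathbb R\times\mathbb R^m$. For $z\in K^m$, read the $i$th digits of its $m$ coordinates as the binary expansion of an integer $k_i(z)\in\{0,\dots,2^m-1\}$. Put

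$$
f(z):=\sum_ik_i(z)\,4^{-i}i^{-5}\quad\text{if } m=2,\qquad f(z):=\sum_ik_i(z)\,8^{-i}\quad\text{if } m=3 .
$$

If $m=3$, then $f(K^3)=[0,1]$, and we let $N$ be any Lebesgue null subset of $[0,1]$.

If $m=2$, let $N:=f(K^2)\subset[0,1]$. This set is null, because it is covered by $4^i$ intervals of length $4^{-i}(i+1)^{-5}$ for each $i$. It has dimension $1$ by Lemma 6.3, with $m_i=4$ and $\kappa_i=4^{-i}(i^{-5}-(i+1)^{-5})$.

In both cases, choose open sets $W_j\supset N$ with $|W_j|\le2^{-j}$, $j\ge1$, and define

$$
\sigma(r):=r+\sum_j|W_j\cap(-\infty,r]|,\qquad\beta_j(r):=\operatorname{dist}(r,\mathbb R\setminus W_j).
$$

Then $\sigma$ is an increasing homeomorphism of $\mathbb R$. Each $\beta_j$ is $1$-Lipschitz, bounded by $2^{-j}$, and positive on $N$.

Suppose that the codes of $z,z'\in K^m$ first differ at place $i$. Then $\|z-z'\|\ge\delta_i$ and $|f(z)-f(z')|\le C_04^{-i}i^{-5}$ for an absolute constant $C_0$. Also $|\sigma(r)-\sigma(r')|\le(1+3i)|r-r'|+8^{-i}$ for all $r,r'$. Since $\delta_i^2\ge4^{-i-1}i^{-4}$, there is $C>0$ such that

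$$
|f(z)-f(z')|\le|\sigma(f(z))-\sigma(f(z'))|\le C\|z-z'\|^2\quad\forall z,z'\in K^m.\tag{6.4}
$$

Set

$$
\ell_{j,r}(s):=r+\frac2j\big(s-\sigma(r)\big)-\beta_j(r)\quad(j\ge1),\qquad\ell_{\infty,r}(s):=r .
$$

*Claim 1. For all $r,s\in\mathbb R$ there is $j\in\mathbb N\cup\{\infty\}$ with $\ell_{j,r}(s)\ge\sigma^{-1}(s)$.*

Let $r':=\sigma^{-1}(s)$. If $r'\le r$, take $j=\infty$. Otherwise let $j$ be the least index with $\beta_j(r)<r'-r$. Then $[r,r')\subset W_i$ for all $i<j$, so $s-\sigma(r)\ge j(r'-r)$. Hence $\ell_{j,r}(s)\ge r+2(r'-r)-(r'-r)=r'$, as claimed.

Let $T$ consist of an isolated point $*$ and of all triples $(w,z,j)$ such that $w\in\mathbb R^m$, $\|w\|\le3$, $z$ is a point of $K^m$ nearest to $w$, and $j\in\mathbb N\cup\{\infty\}$. This space is compact. With $\rho:=16C+1$, define

$$
\varphi_{(w,z,j)}(s,y):=\ell_{j,f(z)}(s)-\rho\|y-w\|^2,\qquad\varphi_*(s,y):=\|y\|^2-4,\qquad h(s,y):=\rho\|y\|^2 .
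$$

The coefficients depend continuously on the index, so Assumption 3.1 holds, with $d=m$.

*Claim 2. For $z_0\in K^m$ and $r=f(z_0)$, the point $x_r:=(\sigma(r),z_0)$ solves $(P_r)$. If $r\in N$, its only active index is $(z_0,z_0,\infty)$.*

By (6.4), $|\ell_{j,f(z)}-\ell_{j,r}|\le4C\|z-z_0\|^2$. Since $z$ is nearest to $w$, we have $\|z-z_0\|\le2\|w-z_0\|$. Therefore, with $\beta_\infty:=0$,

$$
\varphi_{(w,z,j)}(x_r)\le r-\beta_j(r)-\|w-z_0\|^2 .
$$

Moreover $\varphi_*(x_r)<0\le r$ and $\varphi_{(z_0,z_0,\infty)}(x_r)=r$. This proves feasibility and the assertion on active indices.

Now let $(s,y)$ be feasible for $(P_r)$. The constraint $\varphi_*$ forces $\|y\|\le3$, so we may use indices with $w=y$. Claim 1 then gives $r\ge\sigma^{-1}(s)$, that is, $s\le\sigma(r)$. This proves the claim.

The constraint $\varphi_{(z_0,z_0,\infty)}=r-\rho\|y-z_0\|^2$ has zero gradient at $x_r$. By Lemma 6.2, $N\subset E\cap R$.

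*Proof of Theorem 6.1.* Examples 6.4–6.6 give the required lower bounds for $(n,d)=(1,1)$, $(2,2)$, and $(3,2)$. For $(n,d)=(4,3)$, Example 6.6 gives (ii) for null subsets of $[0,1]$. Other bounded null sets are obtained by replacing $\varphi_t$ and $h$ with $A\varphi_t+B$ and $Ah$, where $A>0$.

We can increase $n$ by adding variables on which the data do not depend. We can increase $d$ by adding to $h$ the squares of variables on which it does not depend. Both operations preserve the hypotheses of Lemma 6.2. They produce all the remaining pairs $(n,d)$, and applied to Example 6.4 they give (iii). The matching upper bounds come from Theorem 5.1. ∎

*Remark* 6.7. In Example 6.6 with $m=3$, every level $r\in[0,1]$ has a global solution at which an active constraint has zero gradient. Thus the constraint qualification of [6, Theorem 5.10] fails at all these levels, although the conclusions of Theorems 5.1 and 5.5 hold at almost all of them. For $m=2$, the function $y\mapsto\max_{(w,z)}\{f(z)-\rho\|y-w\|^2\}$ is DC on $\mathbb R^2$. By the estimate in Claim 2, it equals $f$ and has zero gradient on $K^2$, so its critical values have dimension one. The planar bounds in Theorem 4.4 therefore do not follow from any estimate of the critical values of the constraints alone.

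## 7. Concluding remarks

Under the hypotheses of [6, Theorem 5.2], the multiplier rule (1.1) characterizes global optimality outside a set of levels with zero $\mathcal H^\gamma$-measure. At those levels the multiplier of the objective can be taken positive for all $u\in\operatorname{ri}(\operatorname{dom}h^*)$. The two implications fail in different ways: the necessary condition accepts a nonoptimal point at no more than countably many levels, whereas positivity can fail on sets of dimension $1/2$, $3/4$, or $1$. Theorem 6.1 shows that the exponent cannot be lowered for any $1\le d\le n$.

For $n\ge4$ and $d\ge3$, a bounded set is contained in some exceptional set if and only if it is Lebesgue null. In the other cases we have determined the optimal dimension, but we have not characterized the exceptional sets themselves.

## References

[1] L. Barbet, M. Dambrine, A. Daniilidis, and L. Rifford, *Sard theorems for Lipschitz functions and applications in optimization*, Israel J. Math., 212 (2016), pp. 757–790.

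[2] S. M. Bates, *Toward a precise smoothness hypothesis in Sard's theorem*, Proc. Amer. Math. Soc., 117 (1993), pp. 279–283.

[3] J. Bolte, A. Hochart, and E. Pauwels, *Qualification conditions in semialgebraic programming*, SIAM J. Optim., 28 (2018), pp. 1867–1891.

[4] S. Caro and A. Hantoute, *Explicit data-dependent characterizations of the subdifferential of convex pointwise suprema and optimality conditions*, preprint, arXiv:2602.12821, 2026.

[5] F. H. Clarke, *A new approach to Lagrange multipliers*, Math. Oper. Res., 1 (1976), pp. 165–174.

[6] R. Correa, M. A. López, and P. Pérez-Aros, *Necessary and sufficient optimality conditions in DC semi-infinite programming*, SIAM J. Optim., 31 (2021), pp. 837–865.

[7] R. Correa, M. A. López, and P. Pérez-Aros, *Optimality conditions in DC constrained mathematical programming problems*, arXiv:2207.14059, 2022.

[8] M. V. Dolgopolik, *New global optimality conditions for nonsmooth DC optimization problems*, J. Global Optim., 76 (2020), pp. 25–55.

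[9] K. Falconer, *Fractal Geometry: Mathematical Foundations and Applications*, 2nd ed., Wiley, Chichester, 2003.

[10] K. Fan, I. Glicksberg, and A. J. Hoffman, *Systems of inequalities involving convex functions*, Proc. Amer. Math. Soc., 8 (1957), pp. 617–622.

[11] T. X. D. Ha, *Versions of the Sard theorem for essentially smooth Lipschitz maps and applications in optimization and nonsmooth equations*, J. Convex Anal., 28 (2021), pp. 157–178.

[12] J.-B. Hiriart-Urruty, *From convex optimization to nonconvex optimization. Necessary and sufficient conditions for global optimality*, in Nonsmooth Optimization and Related Topics, Plenum, New York, 1989, pp. 219–239.

[13] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, Cambridge, 1995.

[14] C. G. T. de A. Moreira, *Hausdorff measures and the Morse–Sard theorem*, Publ. Mat., 45 (2001), pp. 149–162.

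[15] D. Pavlica, *Morse–Sard theorem for delta-convex curves*, Math. Bohem., 133 (2008), pp. 337–340.

[16] D. Pavlica and L. Zajíček, *Morse–Sard theorem for d.c. functions and mappings on $\mathbb R^2$*, Indiana Univ. Math. J., 55 (2006), pp. 1195–1207.

[17] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[18] J. E. Spingarn and R. T. Rockafellar, *The generic nature of optimality conditions in nonlinear programming*, Math. Oper. Res., 4 (1979), pp. 425–430.

[19] H. Tuy, *Convex Analysis and Global Optimization*, Kluwer Academic, Dordrecht, 1998.

[20] H. Whitney, *A function not constant on a connected set of critical points*, Duke Math. J., 1 (1935), pp. 514–517.

[21] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, River Edge, NJ, 2002.
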